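# Batched Learning in Generalized Linear Contextual Bandits with General Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who serves $T$ individuals is often able to review their outcomes only $M$ times. For $d$-dimensional generalized linear contextual bandits with general decision sets, Ren, Zhou and Kalagnanam bounded the resulting regret by $\tilde O(L_\mu\max(1,1/\kappa)(d\sqrt T+dT/M))$, assuming a smooth convex link with slope between $\kappa$ and $L_\mu$. We prove upper and lower bounds for **each continuous nondecreasing link**. Both are expressed by the same two explicit functionals of the link. They differ by logarithmic factors, a logarithmic change of the dimension and a small change of the radius.

The cost of batching is $(T/M)\,k\,\omega(k^{-1/2})$, where $k=\min(d,M)$ and $\omega$ is the modulus of continuity of the link. It does not involve $\kappa$. In at least polylogarithmic dimension, we obtain the minimax regret of every power link and of the logistic model up to logarithmic factors. For the logistic model with parameter norm $S$, it is $\tilde\Theta(\min\{T,\ d\sqrt T+d^2e^{S/2}+\sqrt k\,T/M\})$. This improves the known transient term $d^2e^S$ even without batch constraints.

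## 1 Introduction

Contextual bandits model decisions that are tailored to individuals, such as treatments, offers and recommendations. Two features recur in these applications. The response is a nonlinear function of a linear score, and feedback arrives in batches, as in the stages of a clinical trial. Batched learning was studied for multi-armed bandits by Perchet et al. (2016) and Gao et al. (2019), and for finite-action linear contextual bandits by Han et al. (2020).

The closest earlier work is Ren et al. (2022), which treats generalized linear contextual bandits (GLCB) with general decision sets and no assumption on how contexts are generated. For a twice differentiable convex link with $\kappa\le\mu'\le L_\mu$, their Theorem 4.1 bounds the regret by

$$\mathsf{Polylog}(T,d)\,\frac{L_\mu\max(\kappa,1)}{\kappa}\Big(d\sqrt T+\frac{dT}{M}\Big).\tag{1.1}$$

Their lower bound uses the identity link, and its batch term is $\sqrt{\min(d,M)}\,T/M$. The same gap appears in Han et al. (2020). Other results on limited adaptivity (Ruan et al., 2021; Sawarni et al., 2024) use stochastic contexts or let the learner end a batch at will, so they do not apply here.

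The role of the link is only partly understood even with immediate feedback. For logistic rewards with parameter norm $S$, the known worst-case bound is $\tilde O(d\sqrt T+d^2e^S)$, up to powers of $S$ (Faury et al., 2020; Abeille et al., 2021; Lee et al., 2024). Kim et al. (2026) note that the optimal size of the second term is open. Rajaraman et al. (2024) give link-dependent bounds for monotone links when the decision set is always the unit ball.

This leaves a natural question: given a link, what regret can be achieved with $M$ batches and general decision sets?

### 1.1 Our Contributions

We introduce two functionals of the link: an exploration cost $\Psi$ and a batching cost $\Gamma$ (Definition 2.2). First, we show that every algorithm pays both (Theorem 3.1). Second, we give a deterministic algorithm on the uniform grid whose regret is controlled by their sum (Theorem 4.1). Neither result needs convexity, differentiability or a lower bound on the slope.

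The table lists some consequences, with $k=\min(d,M)$. The last three rates are capped at $T$, and their lower bounds require $d$ to be at least polylogarithmic.

| Link | Minimax regret |
|---|---|
| $\kappa\le\mu'\le L_\mu$ | $\tilde O\big((L_\mu/\kappa)d\sqrt T+L_\mu d+L_\mu\sqrt k\,T/M\big)$ |
| concave and $L_\mu$-Lipschitz | $\tilde O\big(d\sqrt T+L_\mu d+L_\mu\sqrt k\,T/M\big)$ |
| $\mathrm{sgn}(z)\lvert z\rvert^p$, $0<p\le1$ | $\tilde\Theta\big(d\sqrt T+k^{1-p/2}\,T/M\big)$ |
| $\mathrm{sgn}(z)\lvert z\rvert^p$, $p\ge1$ | $\tilde\Theta\big(d^{(p+1)/2}\sqrt T+\sqrt k\,T/M\big)$ |
| logistic, norm $S$, binary rewards | $\tilde\Theta\big(d\sqrt T+d^2e^{S/2}+\sqrt k\,T/M\big)$ |

The first row improves the batch term of (1.1) by a factor of at least $\sqrt d\max(1,1/\kappa)$. The third row shows that the right power of $d$ in this term depends on the link: every exponent in $[1/2,1)$ occurs. Our results concern statistical performance, and the algorithm is not computationally efficient.

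## 2 Problem Formulation

### 2.1 Notation

Throughout, $T\ge2$, $1\le M\le T$ and $k=\min(d,M)$. The letters $c,C$ denote positive numerical constants, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_V^2=x^\top Vx$. We write $I$, $D_{\rm KL}$ and $\mathrm{TV}$ for mutual information, relative entropy and total variation. The symbols $\tilde O,\tilde\Theta$ hide powers of the logarithmic quantity $\Lambda$ in (2.1).

### 2.2 Generalized Linear Contextual Bandits

At time $t$ the learner sees a context $x_t\in\mathcal X$ and selects $a_t\in\mathcal A$. Contexts are arbitrary: they may depend on the unknown parameter $\theta^\star$ and on the entire past. The feature map $\phi:\mathcal X\times\mathcal A\to\mathbf R^d$ is known, and each set $\phi(x,\mathcal A)$ is compact. We assume $\|\phi\|\le1$ and $\|\theta^\star\|\le1$.

Write $\phi_t=\phi(x_t,a_t)$ and call $\langle\phi_t,\theta^\star\rangle$ the *index* of the action. Given the past, $x_t$ and $a_t$, the reward $r_t$ has mean $\mu(\langle\phi_t,\theta^\star\rangle)$. The link $\mu:[-1,1]\to\mathbf R$ is known, continuous and nondecreasing. We treat two reward models together, each with an *information scale* $\psi$.

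- **(G)** The noise is conditionally 1-sub-Gaussian, and $\psi=\mu$. This contains the model of Ren et al. (2022).
- **(B)** The link takes values in $[0,1]$, rewards are Bernoulli, and $\psi=\arcsin\sqrt\mu$.

For $0<s\le1$, define
$$\omega_s(h)=\max\{\mu(v)-\mu(u):\ u,v\in[-s,s],\ 0\le v-u\le h\}.$$
Let $\omega=\omega_1$ and $\Delta=\mu(1)-\mu(-1)$. Splitting an interval gives $\omega_s(\lambda h)\le\lceil\lambda\rceil\omega_s(h)$.

Fix $\tau\in(0,T^{-2}]$ with $\omega(\tau)\le T^{-2}$, and set

$$\Lambda=\lceil\log_2(4/\tau)\rceil.\tag{2.1}$$

Then $\Lambda\ge4$ and $\max(1,\Delta)\,T^2\le2^\Lambda$. One can take $\Lambda=O(\log(T+L_\mu))$ for a Lipschitz link, and $\Lambda=O(\log T)$ for a fixed Hölder link.

### 2.3 Batched Learning

An algorithm fixes a grid $0=t_0<t_1<\dots<t_M=T$ in advance. In batch $m$, which consists of the rounds $t_{m-1}<t\le t_m$, it may use all contexts and actions so far, but only the rewards $r_1,\dots,r_{t_{m-1}}$.

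**Definition 2.1.** The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu(\langle\phi(x_t,a),\theta^\star\rangle)-\mu(\langle\phi_t,\theta^\star\rangle)\Big).$$
For a given link, reward model and $(d,T,M)$, the minimax regret $\mathcal R^\star$ is the infimum over batched algorithms of the supremum of $\mathbf E[R_T]$ over all instances described above.

### 2.4 Two Functionals of the Link

**Definition 2.2.** A triple $-1\le u<v\le y\le1$ is *$(n,s)$-admissible* if
$$y-u\le\sqrt n\,(v-u)\qquad\text{and}\qquad|u|+(y-u)\le s.$$
With the conventions $1/0=\infty$ and $\sup\emptyset=0$, let
$$\Psi(n,s)=\sup_{(n,s)\text{-admissible}}\big(\mu(y)-\mu(v)\big)\min\Big\{T,\ n+\frac n{(\psi(v)-\psi(u))^2}\Big\},$$
$$\Gamma(s)=\frac TM\,k\,\omega_s\big(1/\sqrt k\big).$$

Here $n$ plays the role of the dimension and $s$ that of the radius. Typical actions have their index in the *window* $[u,v]$, while the best action has index $y$, up to $\sqrt n$ window widths away. We call $\mu(y)-\mu(v)$ the *gain* of the triple. The second factor in $\Psi$ is the time needed to learn $n$ coordinates from inside the window.

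We will use repeatedly that $|u|-u$ is nonincreasing in $u$.

## 3 A Regret Lower Bound

**Theorem 3.1.** *Let $d\ge2$, $\eta\in(0,1/2]$ and $n_-=\eta d/(1024\Lambda)$. For every continuous nondecreasing link, in either reward model,*
$$\mathcal R^\star\ge\tfrac14\max\big\{\Psi(n_-,1-\eta),\ \eta\,\Gamma(1-\eta)\big\}.$$

We use one prior for each term, so it suffices to consider deterministic algorithms. In model (G) the noise is standard normal.

**Proof of the first term.** We allow the learner immediate feedback. Write $n=n_-$ and fix an $(n,1-\eta)$-admissible triple; its existence implies $n\ge1$. Put
$$d'=d-1,\quad z=\frac{u+v}2,\quad\rho=\frac{y-z}{1-\eta},\quad\gamma=\psi(v)-\psi(u),\quad N=\big\lfloor\min\{T,n+n/\gamma^2\}\big\rfloor.$$

Let $\zeta$ be uniform on $\{-1,1\}^{d'}$. Actions lie in the unit ball of $\mathbf R^{d'}$, and a context is an orthogonal projection $P$ of $\mathbf R^{d'}$. Set
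$$\theta^\star=\big(\sqrt{|z|},\ \sqrt{\rho/d'}\,\zeta\big),\qquad\phi(P,a)=\big(\mathrm{sgn}(z)\sqrt{|z|},\ \sqrt\rho\,Pa\big).$$
Admissibility gives $|z|+\rho\le1$, so both vectors have norm at most one. The index is $z+\rho\langle Pa,\zeta\rangle/\sqrt{d'}$.

Call round $t$ a *hit* if the chosen index lies outside $[u,v]$. The first context $P_1$ is the identity. After a hit, the direction $P_ta_t$ is removed from the range of the projection. Otherwise $P_{t+1}=P_t$.

Let $H$ be the number of hits in the first $N$ rounds, and let $W=\|\zeta-P_{N+1}\zeta\|^2$. Since $\rho\le2\sqrt n(v-u)$, a hit implies
$$\langle P_ta_t,\zeta\rangle^2>\frac{d'}{16n}\ge64\Lambda.$$
The removed directions are orthogonal, so $W\ge64\Lambda H$. The next lemma says that the learner cannot find many such directions.

**Lemma 3.2.** *With $\iota=\min\{\gamma^2,\Lambda\}$, we have $\mathbf E[W]\le8(N\iota+1)$.*

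It follows that $\mathbf E[H]\le(N\Lambda+1)/(8\Lambda)\le N/4$. Also $N\iota+1\le2n\Lambda\le\eta d'/256$, so Markov's inequality gives $\mathbb P(W>\eta d')\le1/4$.

When $W\le\eta d'$, each of the first $N$ rounds offers an index of at least $z+\rho\sqrt{1-\eta}\ge y$. Each such round without a hit then costs at least $\mu(y)-\mu(v)$. Hence
$$\mathbf E[R_T]\ge(\mu(y)-\mu(v))\,\mathbf E\big[(N-H)\mathbf 1_{\{W\le\eta d'\}}\big]\ge(\mu(y)-\mu(v))\,N/2.$$
Rounding in the definition of $N$ loses at most a factor of two. Take the supremum over triples.

**Proof of the second term.** We shift the orthogonal construction of Han et al. (2020) and Ren et al. (2022) to a steep part of the link. Take $u<v$ in $[-1+\eta,1-\eta]$ with $v-u\le2\eta/\sqrt k$. Put $k'=\min(d-1,M)\ge k/2$, $z=(u+v)/2$ and $\rho=(v-u)\sqrt{k'}/2\le\eta$. Let $\theta^\star=(\sqrt{|z|},\sqrt{\rho/k'}\,\zeta,0)$, with $\zeta$ uniform on $\{-1,1\}^{k'}$.

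The $k'$ longest batches contain at least $k'T/M$ rounds. In the $j$-th of them, offer the two features $(\mathrm{sgn}(z)\sqrt{|z|},\pm\sqrt\rho\,\mathbf e_j,0)$, whose indices are $u$ and $v$. In all other batches, offer only the zero feature.

The sign $\zeta_j$ is independent of everything observed before its batch ends. Each round of that batch therefore costs $(\mu(v)-\mu(u))/2$ in expectation. Optimizing over $u,v$ gives
$$\mathcal R^\star\ge\frac{kT}{4M}\,\omega_{1-\eta}\big(2\eta/\sqrt k\big)\ge\frac\eta4\,\Gamma(1-\eta).\qquad\square$$

**Remark 3.1.** On the fixed unit ball, Rajaraman et al. (2024) prove a single-window lower bound for Eluder-UCB, and show that other algorithms can beat it. Removing directions after hits makes a bound of this form hold for all algorithms.

## 4 Capacity-Adjusted Batched UCB

The algorithm is optimistic, with one adjustment. For each candidate parameter, it computes a set containing the parameters that would survive the current batch if that candidate were true. This requires only the features chosen so far. A candidate is penalized if it would make the confidence set shrink. Since these sets need not be convex, we measure their size by a Gaussian channel capacity.

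Fix $\eta\in(0,1/2]$ and put $K=4\Lambda/\eta$. Let $\Theta_0$ be a $\tau$-net of the unit ball, contained in the ball, with $|\Theta_0|\le(3/\tau)^d$. Define
$$\delta_i(\theta,\theta')=\big(\psi(\langle\phi_i,\theta\rangle)-\psi(\langle\phi_i,\theta'\rangle)\big)^2,\qquad D_t(\theta,\theta')=\sum_{i\le t}\delta_i(\theta,\theta').$$
Let $\mathcal L_t(\theta)=\sum_{i\le t}\ell(\mu(\langle\phi_i,\theta\rangle),r_i)$, where
$$\ell(f,r)=\begin{cases}(r-f)^2/4&\text{in (G)},\\ -\frac12\log\big(rf+(1-r)(1-f)+T^{-2}\big)&\text{in (B)}.\end{cases}$$

The set of *levels* is
$$\mathcal E=\{2^{-j}\Delta:\ j\ge1,\ 2^{-j}\Delta\ge\epsilon_{\min}\},\qquad\epsilon_{\min}=\frac1T+\omega(1/\sqrt M)\,\mathbf 1_{\{M\le d\}}.$$
It has at most $\Lambda$ elements. For $\epsilon\in\mathcal E$, let $\sigma_\epsilon$ be the largest $\sigma$ with $\omega(\sigma)\le\epsilon$. Then $\omega(\sigma_\epsilon)=\epsilon$ and $\sigma_\epsilon\ge\tau$. For nonempty $\mathcal S\subseteq\Theta_0$, define

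$$\Phi(\mathcal S)=\max_Q\ 160K\sum_{\epsilon\in\mathcal E}\epsilon\,I\Big(\vartheta;\ \vartheta+\frac{\sigma_\epsilon}4Z\Big).\tag{4.1}$$

The maximum is over distributions $Q$ on $\mathcal S$, with $\vartheta\sim Q$ and an independent $Z\sim\mathcal N(0,I_d)$. The function $\Phi$ is nonnegative and monotone under inclusion.

> **Algorithm 1: Capacity-Adjusted Batched UCB**
>
> **Input:** $T,d,M,\mu,\eta$ and the reward model.
>
> **Grid:** $t_m=\lfloor mT/M\rfloor$. **Initialization:** $\mathcal C_0=\Theta_0$.
>
> For $m=1,\dots,M$:
>
> 1. For $t=t_{m-1}+1,\dots,t_m$, let $\mathcal S_t(\theta)=\{\theta'\in\mathcal C_{m-1}:D_{t-1}(\theta,\theta')\le128d\Lambda\}$. Play $a_t$, where
> $$(a_t,\theta_t)\in\mathop{\arg\max}_{a\in\mathcal A,\ \theta\in\mathcal C_{m-1}}\ \mu(\langle\phi(x_t,a),\theta\rangle)+\Phi(\mathcal S_t(\theta)).$$
> 2. Receive the rewards of the batch and set
> $$\mathcal C_m=\Big\{\theta\in\mathcal C_{m-1}:\ \mathcal L_{t_m}(\theta)\le\min_{\theta'\in\mathcal C_{m-1}}\mathcal L_{t_m}(\theta')+4d\Lambda\Big\}.$$

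**Remark 4.1.** Using actions whose rewards are still pending is an idea of Desautels et al. (2014). Charging costs to the shrinkage of nested sets is inspired by nested convex body chasing (Bubeck et al., 2020).

### 4.1 Main Upper Bound for Expected Regret

**Theorem 4.1.** *Let $\eta\in(0,1/2]$ and $n_+=200^2d\Lambda/\eta^2$. For every continuous nondecreasing link and every instance of either reward model, Algorithm 1 satisfies*

$$\mathbf E[R_T]\le\frac{C\Lambda^2}\eta\Big(1+\Psi(n_+,1+\eta)+\Lambda\,\Gamma(1)\Big).\tag{4.2}$$

**Remark 4.2.** With $\eta=1/\Lambda$, Theorems 3.1 and 4.1 evaluate the same functionals at dimensions $d\Lambda^{\pm O(1)}$ and radii within $1/\Lambda$ of one. They determine $1+\mathcal R^\star$ up to powers of $\Lambda$ whenever the functionals change only by such powers over this range. This can fail, for example in very small dimension or for a link that changes abruptly near $\pm1$. It holds in Corollaries 4.3 and 4.4.

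**Corollary 4.2.** *In model (G), let $\mu$ be $L_\mu$-Lipschitz. If $\mu'\ge\kappa>0$ on $[-1,1]$, then*
$$\mathcal R^\star=\tilde O\Big(\frac{L_\mu}\kappa d\sqrt T+L_\mu d+L_\mu\frac{\sqrt k\,T}M\Big).$$
*If instead $\mu$ is concave, the same bound holds with $1$ in place of $L_\mu/\kappa$.*

**Corollary 4.3.** *In model (G), let $\mu(z)=\mathrm{sgn}(z)|z|^p$ with $p>0$, and let $d\ge C_p\log T$. Then, with constants depending on $p$,*
$$\mathcal R^\star=\tilde\Theta\Big(\min\Big\{T,\ d^{(1+\max(p,1))/2}\sqrt T+k^{1-\min(p,1)/2}\,\frac TM\Big\}\Big).$$

**Corollary 4.4.** *In model (B), let $\mu(z)=1/(1+e^{-Sz})$ with $S\ge1$, and take $\tau=1/(ST^2)$. If $d\ge1024\Lambda^4$, then*
$$\mathcal R^\star=\tilde\Theta\Big(\min\Big\{T,\ d\sqrt T+d^2e^{S/2}+\frac{\sqrt k\,T}M\Big\}\Big).$$

The upper bounds in Corollaries 4.3 and 4.4 hold in every dimension.

## 5 Regret Analysis

We derive Theorem 4.1 from three lemmas, which are proved in the supplementary material. Fix $\theta^\circ\in\Theta_0$ with $\|\theta^\circ-\theta^\star\|\le\tau$.

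**Lemma 5.1.** *There is an event $E$ of probability at least $1-e^{-\Lambda}$ on which $\theta^\circ\in\mathcal C_m\subseteq\mathcal S_t(\theta^\circ)$ for every $m$ and every $t$ in batch $m$.*

The second lemma bounds the total capacity. It also shows that two subsets which retain almost all of the capacity must nearly overlap.

**Lemma 5.2.** *(i) $\Phi(\Theta_0)\le640K\Lambda^2\,k\,\omega(1/\sqrt k)$.*

*(ii) Let $\mathcal S',\mathcal S''\subseteq\mathcal C\subseteq\Theta_0$ be nonempty and let $\epsilon\in\mathcal E$. Suppose $2\Phi(\mathcal C)-\Phi(\mathcal S')-\Phi(\mathcal S'')\le10K\epsilon$. Then there is a random pair $(\vartheta',\vartheta'')\in\mathcal S'\times\mathcal S''$ such that*
$$\mathbb P\big(|\langle\phi,\vartheta'-\vartheta''\rangle|\le\sigma_\epsilon\big)\ge\tfrac12\quad\text{for every fixed }\phi\text{ with }\|\phi\|\le1.$$

We now work on $E$. For $t$ in batch $m$, define
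$$U_t(\theta)=\Phi(\mathcal C_{m-1})-\Phi(\mathcal S_t(\theta))\ge0,\qquad e_t=\mu(\langle\phi_t,\theta_t\rangle)-\mu(\langle\phi_t,\theta^\circ\rangle),$$
$$X_t=e_t-U_t(\theta_t)-U_t(\theta^\circ).$$
Since $\theta^\circ\in\mathcal C_{m-1}$, the choice of $(a_t,\theta_t)$ gives
$$\max_a\mu(\langle\phi(x_t,a),\theta^\circ\rangle)-U_t(\theta^\circ)\le\mu(\langle\phi_t,\theta_t\rangle)-U_t(\theta_t).$$
Replacing $\theta^\star$ by $\theta^\circ$ changes each mean by at most $T^{-2}$. Therefore

$$R_T\le1+\sum_{t=1}^TX_t+2\sum_{t=1}^TU_t(\theta^\circ).\tag{5.1}$$

By Lemma 5.1, $U_t(\theta^\circ)\le\Phi(\mathcal C_{m-1})-\Phi(\mathcal C_m)$. Each batch has at most $2T/M$ rounds, so telescoping and Lemma 5.2(i) give

$$\sum_{t=1}^TU_t(\theta^\circ)\le\frac{2T}M\Phi(\Theta_0)\le1280K\Lambda^2\,\Gamma(1).\tag{5.2}$$

It remains to count the rounds whose error is not covered by a drop in capacity. Write $\bar\Psi=1+\Psi(n_+,1+\eta)$ and
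$$\mathcal T_\epsilon=\{t:\ X_t>0,\ \ 5K\epsilon\le e_t<10K\epsilon\}.$$

**Lemma 5.3.** *On $E$, every $\epsilon\in\mathcal E$ with $\epsilon>\bar\Psi/T$ satisfies $|\mathcal T_\epsilon|\le4\bar\Psi/\epsilon$.*

If $X_t>0$, then $0<X_t\le e_t\le\Delta$. Hence $t\in\mathcal T_\epsilon$ for exactly one $\epsilon=2^{-j}\Delta$ with $j\ge1$. Rounds with $\epsilon\le\max\{\epsilon_{\min},\bar\Psi/T\}$ contribute at most $10K(T\epsilon_{\min}+\bar\Psi)$ to $\sum_tX_t$. Each other level contributes at most $40K\bar\Psi$ by Lemma 5.3. Since $T\epsilon_{\min}\le1+\Gamma(1)$,
$$\sum_{t=1}^TX_t\le CK\big(\Lambda\bar\Psi+\Gamma(1)\big).$$

Together with (5.1) and (5.2), this bounds $R_T$ on $E$ by the right side of (4.2). The complement of $E$ adds at most $T\Delta e^{-\Lambda}\le1$ to the expectation. This proves Theorem 4.1. $\square$

The same argument gives a high-probability statement.

**Theorem 5.4.** *With probability at least $1-e^{-\Lambda}\ge1-T^{-2}$, the regret of Algorithm 1 is at most the right side of (4.2).*

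## 6 Conclusion

With general decision sets, the link affects regret in two separate ways. Exploration is expensive when a flat window lies below a rise. Batching is expensive when the link varies strongly at scale $1/\sqrt{\min(d,M)}$. It remains open to attain these bounds in polynomial time and to remove the slack described in Remark 4.2. We also do not know whether the first term of Theorem 3.1 holds for contexts fixed in advance.

# Supplementary material

## S.1 Auxiliary results

**Lemma S.1** (standard; see Polyanskiy and Wu, 2025).

1. *For any distribution $Q$, $I(X;Y)\le\mathbf E[D_{\rm KL}(P_{Y|X}\|Q)]$.*
2. *If $f$ is bounded and $\mathbf E[e^{f(X,y)}]\le1$ for every fixed $y$, then $\mathbf E[f(X,Y)]\le I(X;Y)$.*
3. *If $\|X\|\le1$ and $Z\sim\mathcal N(0,I_d)$ is independent of $X$, then $I(X;X+\sigma Z)\le\frac d2\log(1+\frac1{d\sigma^2})$.*
4. *$D_{\rm KL}(P\|Q)\ge2\,\mathrm{TV}(P,Q)^2$.*

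## S.2 Proofs for the lower bound

### S.2.1 Proof of Lemma 3.2

Let $O$ list the hit indicators and rewards of the first $N$ rounds. The algorithm is deterministic, so $O$ determines $H$ and $P_{N+1}$. We bound $I(\zeta;O)$ by the chain rule and Lemma S.1(1), using the following reference law in each round.

The reference probability of a hit is $1/(2T)$. Given $\zeta$ and the past, the true indicator is deterministic. It therefore costs at most $\Lambda$ at a hit and at most $1/T$ otherwise.

In model (G), the reference reward is $\mathcal N(\mu(z),1+x^2)$, with $x=\Delta$ at a hit and $x=\gamma$ otherwise. The true mean is within $x$ of $\mu(z)$. The divergence is thus at most $\frac12\log(1+x^2)\le\min\{x^2,\Lambda\}$.

In model (B), the reference reward at a hit is a fair coin, which costs at most $\log2$. Otherwise it is Bernoulli with mean $q=(\mu(u)+\mu(v))/2$. This costs nothing if $\gamma=0$. If $\gamma>0$, the $\chi^2$ bound and Jensen's inequality bound the divergence by
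$$\frac{(\mu(v)-\mu(u))^2}{4q(1-q)}\le\bigg(\int_{\mu(u)}^{\mu(v)}\frac{dx}{2\sqrt{x(1-x)}}\bigg)^2=\gamma^2\le\Lambda.$$

In both models, therefore, $I(\zeta;O)\le N\iota+1+2\Lambda\mathbf E[H]$.

For a fixed orthogonal projection $\Pi$ of rank $j$ and a standard Gaussian vector $Z$,
$$\mathbf E\,e^{\|\Pi\zeta\|^2/4}=\mathbf E\,e^{\langle\Pi Z,\zeta\rangle/\sqrt2}\le\mathbf E\,e^{\|\Pi Z\|^2/4}=2^{j/2}.$$
Apply Lemma S.1(2) to $W/4-(H/2)\log2$, and recall that $W\ge64\Lambda H$:
$$\tfrac14\mathbf E[W]\le N\iota+1+3\Lambda\mathbf E[H]\le N\iota+1+\tfrac3{64}\mathbf E[W].$$
Rearranging proves the lemma. $\square$

## S.3 Proofs for the upper bound

### S.3.1 Proof of Lemma 5.1

Fix $\theta\in\Theta_0$ and a round $t$. Let $f,f^\circ,f^\star$ be the means of the chosen action under $\theta,\theta^\circ,\theta^\star$, so that $|f^\star-f^\circ|\le T^{-2}$. Put $x=\psi(\langle\phi_t,\theta\rangle)-\psi(\langle\phi_t,\theta^\circ\rangle)$. We claim that, conditionally on the past and on $\phi_t$,

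$$\mathbf E\,e^{\ell(f^\circ,r_t)-\ell(f,r_t)}\le e^{-x^2/16+5/T}.\tag{S.1}$$

In model (G), the exponent on the left is $x(r_t-f^\circ)/2-x^2/4$. By sub-Gaussianity the expectation is at most
$$\exp\big(-x^2/8+|x|/(2T^2)\big)\le\exp\big(-x^2/16+T^{-4}\big).$$

In model (B), let $p,p^\circ,p^\star$ be the three Bernoulli mass functions. Since $p^\star\le p^\circ+T^{-2}$ and $|x|\le\pi/2$, the expectation is at most
$$\sum_{r\in\{0,1\}}\sqrt{(p^\circ(r)+T^{-2})(p(r)+T^{-2})}\le\cos x+\frac5T\le1-\frac{x^2}4+\frac5T.$$
This proves (S.1).

Thus $\exp(\mathcal L_t(\theta^\circ)-\mathcal L_t(\theta)+D_t(\theta,\theta^\circ)/16-5t/T)$ is a nonnegative supermartingale starting at one. Apply the maximal inequality and a union bound. With probability at least $1-e^{-\Lambda}$, for all $t\le T$ and $\theta\in\Theta_0$,
$$\mathcal L_t(\theta^\circ)-\mathcal L_t(\theta)+D_t(\theta,\theta^\circ)/16\le\log|\Theta_0|+\Lambda+5\le4d\Lambda.$$

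On this event $\theta^\circ$ is never removed. Every $\theta\in\mathcal C_m$ then has $\mathcal L_{t_m}(\theta)\le\mathcal L_{t_m}(\theta^\circ)+4d\Lambda$, and hence $D_{t_m}(\theta,\theta^\circ)\le128d\Lambda$. Since $D_t$ is nondecreasing in $t$, the inclusion follows. $\square$

### S.3.2 Proof of Lemma 5.2

(i) Write $\sigma=\sigma_\epsilon$. By Lemma S.1(3), the summand of level $\epsilon$ in (4.1) is at most $\omega(\sigma)\frac d2\log(1+16/(d\sigma^2))$.

If $\sigma\ge1/\sqrt k$, this is at most
$$2\sigma\sqrt k\,\omega(1/\sqrt k)\cdot8/\sigma^2\le16k\,\omega(1/\sqrt k).$$
If $\sigma<1/\sqrt k$, the definition of $\epsilon_{\min}$ forces $M>d$, so $k=d$. Since $\sigma\ge\tau$, the summand is then at most $\Lambda k\,\omega(1/\sqrt k)$. Both bounds are at most $4\Lambda k\,\omega(1/\sqrt k)$, and there are at most $\Lambda$ levels.

(ii) Let $Q',Q''$ attain the maxima for $\mathcal S',\mathcal S''$. At a given level, let $P',P''$ be the corresponding laws of the channel output, and let $\bar P=(P'+P'')/2$. The mutual information under $(Q'+Q'')/2$ exceeds the average of the mutual informations under $Q'$ and $Q''$ by
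$$\tfrac12D_{\rm KL}(P'\|\bar P)+\tfrac12D_{\rm KL}(P''\|\bar P)\ge\tfrac12\mathrm{TV}(P',P'')^2.$$
The mixture is supported on $\mathcal C$. Keeping only the excess at level $\epsilon$ gives
$$10K\epsilon\ge2\Phi(\mathcal C)-\Phi(\mathcal S')-\Phi(\mathcal S'')\ge160K\epsilon\,\mathrm{TV}(P',P'')^2.$$

Hence $\mathrm{TV}(P',P'')\le1/4$. Couple the two outputs maximally, and draw each input from its conditional law given its output. With probability at least $3/4$,
$$\vartheta'+\sigma_\epsilon Z'/4=\vartheta''+\sigma_\epsilon Z''/4,$$
where each of $Z',Z''$ is standard Gaussian. Each of $|\langle\phi,Z'\rangle|$ and $|\langle\phi,Z''\rangle|$ exceeds $2$ with probability less than $0.05$. A union bound finishes the proof. $\square$

### S.3.3 Proof of Lemma 5.3

Step 3 below adapts the pigeonhole argument of Russo and Van Roy (2013). Step 4 uses the usual determinant potential (Abbasi-Yadkori et al., 2011). It tolerates relative errors of order $d^{-1/2}$, as in misspecified linear bandits (Lattimore et al., 2020).

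Assume $\mathcal T_\epsilon\ne\emptyset$. Write $n=n_+$, $\sigma=\sigma_\epsilon$, and
$$g=\sqrt{n\epsilon/\bar\Psi},\qquad G=g\sqrt{d\Lambda}.$$
In this proof, admissible means $(n,1+\eta)$-admissible.

**Step 1: two consequences of the definition of $\Psi$.** Consider an admissible triple with gain at least $\epsilon$, and put $\gamma=\psi(v)-\psi(u)$. Then $\min\{T,n+n/\gamma^2\}\le\bar\Psi/\epsilon<T$. So $1+\gamma^{-2}\le g^{-2}$, which gives $\gamma\ge g$ and $g\le1$.

Now let $-1\le u<v\le y\le1$ satisfy $\mu(y)-\mu(v)\ge\epsilon$ and $|u|+y-u\le1+\eta$. Put $w=(y-u)/\sqrt n$. The interval $[u,v]$ contains $\lfloor(v-u)/w\rfloor$ consecutive windows of width $w$. Each forms an admissible triple with $y$, with gain at least $\epsilon$. Adding their increments gives

$$v-u\le\frac{y-u}{\sqrt n}\Big(1+\frac{\psi(v)-\psi(u)}g\Big).\tag{S.2}$$

We also claim that, for all $u,v\in[-1,1]$,

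$$\mu(v)-\mu(u)\ge K\epsilon\quad\Longrightarrow\quad\psi(v)-\psi(u)\ge G\ \text{ and }\ g\le1.\tag{S.3}$$

Split $[u,v]$ into at most $3/\eta$ pieces of length at most $\eta$. On one piece $[u',v']$, the link increases by at least $\Lambda\epsilon$. Let $b_j=u'+2^{-j}(v'-u')$. Since $b_{\Lambda-1}-u'\le\tau$, we have $\mu(b_{\Lambda-1})-\mu(u')<\epsilon$. Hence $\mu(b_j)-\mu(b_{j+1})\ge\epsilon$ for some $0\le j\le\Lambda-2$.

The triple $(u',b_{j+1},b_j)$ is admissible, so $g\le1$. Applying (S.2) to it gives $\psi(b_{j+1})-\psi(u')\ge g(\sqrt n/2-1)\ge G$. This proves (S.3). In particular, $\mathcal T_\epsilon\ne\emptyset$ implies $g\le1$.

**Step 2: short paths.** For $i\in\mathcal T_\epsilon$, put
$$z_i=\langle\phi_i,\theta^\circ\rangle,\qquad y_i=\langle\phi_i,\theta_i\rangle,\qquad h_i=y_i-z_i.$$
From $5K\epsilon\le\omega(h_i)\le(h_i/\sigma+1)\epsilon$ we obtain

$$\tau\le\sigma\le\frac{h_i}{4K}\le\frac{\eta h_i}{50}.\tag{S.4}$$

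A *step* is a move between points $u,v\in[-1,1]$ with $|u-v|\le\sigma$ or $|\psi(u)-\psi(v)|<G$. An *$i$-path* is a sequence of at most four steps starting from $z_i$. By (S.3), a step changes $\mu$ by at most $K\epsilon$. So every point $v$ of an $i$-path satisfies $\mu(y_i)-\mu(v)\ge\epsilon$.

Let $x$ be any real number with $y_i-x\le2h_i$ and $|x|+y_i-x\le1+\eta$. Consider the part of one step of an $i$-path that lies in $[x,\infty)$. By (S.2) and (S.4), its length is at most

$$\max\Big\{\sigma,\ \frac{2h_i}{\sqrt n}\big(1+\sqrt{d\Lambda}\big)\Big\}\le\frac{\eta h_i}{50}.\tag{S.5}$$

Call $i$ *type I* if $|z_i|+h_i\le1+\eta/2$. Then $x=z_i-\eta h_i/8$ meets both requirements, because $h_i\le2$. By (S.5), four steps cannot cross $[x,z_i]$, so every $i$-path stays above $x$. Hence (S.2) applies to any two points $u,v$ of such a path, and gives

$$|u-v|\le\frac{2h_i}{\sqrt n}\Big(1+\frac{|\psi(u)-\psi(v)|}g\Big).\tag{S.6}$$

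Otherwise call $i$ *type II*. Then $z_i<0$ and $y_i-2z_i>1+\eta/2$. Put $q_i=(y_i-1)/2\in[-1,0]$ and $x=q_i-\eta/4$. We have $z_i<x<0$ and $|x|+y_i-x=1+\eta/2$. By (S.5), three steps cover at most $6\eta/50<\eta/8$ of $[x,\infty)$. Thus

$$\text{every point within three steps of }z_i\text{ is at most }q_i-\eta/8.\tag{S.7}$$

**Step 3: coloring the rounds.** Let $t\in\mathcal T_\epsilon$. Since $U_t(\theta_t)+U_t(\theta^\circ)<e_t<10K\epsilon$, Lemma 5.2(ii) provides a random pair $(\vartheta',\vartheta'')$ in $\mathcal S_t(\theta_t)\times\mathcal S_t(\theta^\circ)$.

For each $i\le t$, consider the realizations with $|\langle\phi_i,\vartheta'-\vartheta''\rangle|\le\sigma$. Among them, let $(\vartheta'_{it},\vartheta''_{it})$ minimize $\delta_i(\theta_t,\vartheta')+\delta_i(\theta^\circ,\vartheta'')$. These realizations have total probability at least $1/2$, so the minimum is at most twice the expectation. For $i<t$, define
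$$c_{it}=\delta_i(\theta_t,\vartheta'_{it})+\delta_i(\theta^\circ,\vartheta''_{it})+\delta_i(\theta_t,\vartheta'_{tt})+\delta_i(\theta^\circ,\vartheta''_{tt}).$$
The definition of $\mathcal S_t$ gives $\sum_{i<t}c_{it}\le(4+2)\cdot128d\Lambda=768d\Lambda$.

Color $\mathcal T_\epsilon$ in increasing order with $\lfloor768/g^2\rfloor+1\le769/g^2$ colors. By the pigeonhole principle, each $t$ can be given a color such that

$$\sum_{i<t:\ i\text{ has the color of }t}c_{it}<G^2.\tag{S.8}$$

Suppose $i<t$ have the same color. Taking inner products with $\phi_i$ then turns each of the following sequences into an $i$-path:

$$\theta^\circ,\ \vartheta''_{it},\ \vartheta'_{it},\ \theta_t,\ \vartheta'_{tt}\qquad\text{and}\qquad\theta^\circ,\ \vartheta''_{tt}.\tag{S.9}$$

**Step 4: each color has fewer than $10d\Lambda$ rounds of type I.** Suppose not, and restrict attention to the first $10d\Lambda$ such rounds of one color. For each of them, let
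$$\nu_t=(\theta_t-\vartheta'_{tt})-(\theta^\circ-\vartheta''_{tt}),\qquad\chi_t=\phi_t/h_t.$$
Then $\|\nu_t\|\le4$, and (S.4) gives $\langle\chi_t,\nu_t\rangle\ge1-\sigma/h_t\ge0.9$. For an earlier round $i$ in this collection, (S.6) and (S.9) give
$$\langle\chi_i,\nu_t\rangle^2\le\frac4n\Big(2+\frac{\sqrt{2c_{it}}}g\Big)^2\le\frac{32}n+\frac{16c_{it}}{ng^2}.$$

Let $V_t=I_d/16+\sum_i\chi_i\chi_i^\top$, with the sum over these earlier rounds. By (S.8),
$$\|\nu_t\|_{V_t}^2\le1+336\,d\Lambda/n\le2.$$
Cauchy–Schwarz now yields $\|\chi_t\|^2_{V_t^{-1}}\ge1/4$. Each round therefore multiplies the determinant by at least $5/4$. Since $\|\chi_i\|\le1/\tau$,
$$(5/4)^{10d\Lambda}\le(1+16T/\tau^2)^d\le8^{d\Lambda}.$$
This contradicts $(5/4)^{10}>8$.

**Step 5: each color has at most $1+768/\eta^2$ rounds of type II.** Let $t$ be such a round, other than the first. Let $(\bar\phi,\bar q)$ be a convex combination of the pairs $(\phi_i,q_i)$ from earlier type II rounds of the same color.

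By (S.7) and (S.9), $\langle\bar\phi,\theta_t\rangle\le\bar q-\eta/8$. Also $\langle\phi_t,\theta_t\rangle=1+2q_t$. Therefore
$$1+2(q_t-\bar q)+\frac\eta4\le\langle\phi_t-2\bar\phi,\theta_t\rangle\le\frac{1+\|\phi_t-2\bar\phi\|^2}2\le1-2\langle\phi_t-\bar\phi,\bar\phi\rangle.$$
That is, $\langle\phi_t-\bar\phi,\bar\phi\rangle+q_t-\bar q\le-\eta/8$.

Now take a Frank–Wolfe step: move $(\bar\phi,\bar q)$ a fraction $\alpha=\eta/32$ of the way to $(\phi_t,q_t)$. The quantity $\|\bar\phi\|^2/2+\bar q$ decreases by at least $\alpha\eta/8-2\alpha^2=\eta^2/512$. It always lies in $[-1,1/2]$. Starting from the pair of the first round, at most $768/\eta^2$ such moves are possible.

**Conclusion.** Each color contains at most $10d\Lambda+1+768/\eta^2\le n/200$ rounds. Hence
$$|\mathcal T_\epsilon|\le\frac{769}{g^2}\cdot\frac n{200}\le\frac{4\bar\Psi}\epsilon.\qquad\square$$

## S.4 Proofs of the corollaries

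For an admissible triple, write $\gamma=\psi(v)-\psi(u)$. We have $\min\{T,n+n/\gamma^2\}\le n+\sqrt{nT}/\gamma$. So a triple with gain at most $A\gamma$ has value at most

$$\Delta n+A\sqrt{nT}\tag{S.10}$$

in the definition of $\Psi$.

### S.4.1 Proof of Corollary 4.2

Take $\eta=1/2$. If $\kappa\le\mu'\le L_\mu$, the gain is at most $L_\mu\sqrt n(v-u)\le(L_\mu/\kappa)\sqrt n\,\gamma$. If $\mu$ is concave, comparing chord slopes bounds the gain by $\sqrt n\,\gamma$. In both cases $\Delta\le2L_\mu$ and $\Gamma(1)\le L_\mu\sqrt k\,T/M$. Apply (S.10) and Theorem 4.1. $\square$

### S.4.2 Proof of Corollary 4.3

Constants here may depend on $p$. Take $\eta=1/2$ and $\Lambda=O(\log T)$, so that $n_-\ge4$ for a suitable $C_p$. For $h\le1$ and $s\in\{1/2,1\}$, we have $\omega_s(h)\asymp h^{\min(p,1)}$. This gives the batch term in both directions, and that term is $O(T)$.

Next, $\mu(u+w)-\mu(u)\asymp w(|u|+w)^{p-1}$. This follows from the mean value theorem when $|u|\ge2w$, and otherwise both sides are of order $w^p$. The gain of an admissible triple is therefore at most $Cn^{\max(p,1)/2}\gamma$. Now (S.10), Theorem 4.1 and $R_T\le2T$ give the upper bound.

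For the lower bound, put $n=n_-$ and $v=u+(y-u)/\sqrt n$, where $u,y$ are chosen as follows.

- For $p\le1$, take $u=1/4$ and $y=u+\min\{1/4,n/\sqrt T\}$.
- For $p\ge1$, take $u=0$ and $y=\frac12\min\{1,n^{(p+1)/2}/\sqrt T\}^{1/p}$.

Each triple is $(n,1/2)$-admissible and has $n/\gamma^2\ge cT$. Its gain is at least $c\min\{1,n^{(1+\max(p,1))/2}/\sqrt T\}$. Apply Theorem 3.1. $\square$

### S.4.3 Proof of Corollary 4.4

Take $\eta=1/\Lambda$. Differentiation gives
$$\mu'(z)\le Se^{-S|z|},\qquad\tfrac S4e^{-S|z|/2}\le\psi'(z)\le\tfrac S2e^{-S|z|/2}.$$

*Upper bound.* If $S>\Lambda$, then $e^{S/2}\ge T$, and $R_T\le T$ suffices. So let $S\le\Lambda$, which gives $\Gamma(1)\le\Lambda\sqrt k\,T/M$.

Let $n=n_+$ and consider an $(n,1+\eta)$-admissible triple. Integrating $\psi'$ over $[u,u+\min\{v-u,1/S\}]$ gives
$$\gamma\ge c\,e^{-S|u|/2}\min\{1,S(y-u)\}/\sqrt n.$$
If $S(y-u)\le1$, the gain is at most $CS(y-u)e^{-S|u|}\le C\sqrt n\,\gamma$, and (S.10) applies.

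Otherwise $n/\gamma^2\le Cn^2e^{S|u|}$. For $u\ge0$, the gain is at most $1-\mu(u)\le e^{-S|u|}$. For $u<0$, admissibility gives $y\le1+\eta-2|u|$, so the gain is at most
$$\min\{1,e^{Sy}\}\le e^{Sy/2}\le Ce^{S/2-S|u|}.$$
Hence $\Psi(n,1+\eta)\le C(n\sqrt T+n^2e^{S/2})$. Apply Theorem 4.1.

*Lower bound.* Now let $n=n_-\ge\Lambda^2$. Since $S\ge1$, we have $\Gamma(1-\eta)\ge c\sqrt k\,T/M$. We use two $(n,1-\eta)$-admissible triples.

First take $u=0$, $y=\min\{1/2,n/\sqrt T\}/S$ and $v=y/\sqrt n$. The gain is at least $cSy$, and $n/\gamma^2\ge T$. So $\Psi(n,1-\eta)\ge c\min\{T,n\sqrt T\}$.

Next take $u=-(1-\eta)/2$, $y=0$ and $v=u(1-1/\sqrt n)$. The same location, halfway down the logistic tail, appears in the eluder dimension lower bound of Bakhtiari et al. (2025). Here $|v|\ge1/2-1/\Lambda\ge1/4$, so the gain is at least $c$. Moreover,
$$n/\gamma^2\ge n^2S^{-2}e^{S|v|}.$$
If $S\le4\Lambda$, the right side is at least $c\Lambda^{-2}n^2e^{S/2}$. If $S>4\Lambda$, it is at least $ce^{S/8}\ge cT$. Thus $\Psi(n,1-\eta)\ge c\Lambda^{-2}\min\{T,n^2e^{S/2}\}$, and Theorem 3.1 completes the proof. $\square$
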